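# Incomplete Learning of Nearly Linear Demand: A Sharp Condition for Robustness

Claude

*Autonomous unpublished manuscript*

*A seller who maximizes discounted profit posts one price per period and sees whether a sale occurs. The possible demand curves lie in a small $C^2$ neighborhood of a line, whose size depends on the discount factor, and their second derivatives have a common concave modulus of continuity $\omega$. If $\int_0^1\omega(x)\,dx/x$ is finite, optimal prices settle uniformly over all priors, and McLennan's probabilities of incomplete learning hold approximately for every prior near his two-point prior. If the integral diverges, there are priors arbitrarily near his under which learning is almost surely complete.*

## 1. Introduction

McLennan (1984) extended Rothschild's (1974) theory of price dispersion to a continuum of prices. His seller believes that demand is one of two lines. The price at which the lines cross reveals nothing, and optimal prices can converge to it with a probability that he computes exactly.

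The example looks fragile. If each line is replaced by a small cloud of curves, there is typically no uninformative price, and the seller eventually measures demand at the going price with unlimited accuracy. An arbitrary prior may tie the remote digits of this measurement to the slope of demand. McLennan notes that little was known even about three lines.

This paper determines how much smoothness is needed for his conclusions to survive such perturbations. It concerns the case, as in part (b) of his Proposition, in which the curves are close together given the discount factor. Let $\omega$ be a concave modulus of continuity for their second derivatives. The answer is Dini's condition,
$$\int_0^1\frac{\omega(x)}{x}\,dx<\infty. \tag{1}$$

When (1) holds, there is a date, the same for every prior, after which the price is unlikely ever to move appreciably (Theorem 1). It follows that the joint distribution of demand and long-run prices is continuous at McLennan's prior. Every nearby prior, whether discrete, diffuse or infinite dimensional, produces almost the same price dispersion and loss of profit.

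When (1) fails, one of the two lines can be replaced by an arbitrarily small cloud so that every optimal strategy learns the true curve almost surely (Theorem 2). Thus two continuous derivatives are not enough. If $\omega(x)=(\log 1/x)^{-\lambda}$ near zero, the example is robust exactly when $\lambda>1$.

Easley and Kiefer (1988), Kiefer and Nyarko (1989) and Aghion et al. (1991) study the possible limits of optimal learning. Harrison, Keskin and Zeevi (2012) treat myopic pricing with two hypotheses. Loertscher and McLennan (2012) allow several hypotheses with a common uninformative action. The principle that multiplicative martingale noise attracts beliefs to a confounding point, which is used below, appears in Smith and Sørensen (2000).

The closest work is that of Kaji, Kandori and Yamamoto (2026a, b). For a linear regression with normal errors and a normal prior they prove, under regularity conditions, that optimal learning fails almost surely at every discount factor below one. They approximate the optimal policy by a smooth function of the five posterior parameters and analyze a multiplicative recursion. Lemma 2 below plays a similar role, but it assumes nothing about the form of the prior, and its errors are uniform over priors. Their conclusion is stronger within the normal model. It does not address uniformity over priors, continuity at a two-point prior, or the necessity of a smoothness condition.

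## 2. The model and the results

Fix $a>0$ and $b,\delta\in(0,1)$, and let $D_0(y)=b-(b/a)(y-a)$. Prices lie in a compact interval $Y\subset(0,\infty)$ that has $a$ in its interior and on which $0<D_0<1$. A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ that vanishes at zero and is positive elsewhere. Let $\mathcal D(\eta,\omega)$ be the set of $D\in C^2(Y)$ such that
$$\max_{k=0,1,2}\ \sup_Y|(D-D_0)^{(k)}|\le\eta,\qquad |D''(y)-D''(y')|\le\omega(|y-y'|).$$
This set is compact in $C^2(Y)$. Priors on it are given the weak topology.

**It is assumed throughout that $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small number depending only on $a,b,\delta,Y$.** Positive constants $c,C$, and the constants in $O(\cdot)$, also depend only on $a,b,\delta,Y$. A subscript $*$ allows further dependence, which will be specified.

The true curve $D$ is drawn from the prior. At date $t=0,1,\dots$ the seller posts $y_t$ and sells one unit with probability $D(y_t)$. A strategy assigns a price to each finite string of outcomes $S$ (sale) and $N$ (no sale). The objective $\mathbf E\sum_t\delta^ty_tD(y_t)$ is jointly continuous in the prior and the strategy, when strategies have the product topology. Hence optimal strategies exist, and optimality is preserved in the limit. Every history has positive probability, so an optimal strategy is optimal after every history.

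A *two-line prior* gives probabilities $p\in(0,1)$ and $1-p$ to
$$D_i(y)=b-m_i(y-a),\qquad i=1,2,$$
where $m_1<b/a<m_2$ and both lines lie in $\mathcal D(\eta/2,\omega)$. Put $d=m_2-m_1\le\eta$. McLennan's critical prior is $p^*=(m_2-b/a)/d$, and the optimal price for $D_i$ is $a_i=(a+b/m_i)/2\ne a$.

Now fix any prior and any optimal strategy. At a given history let $y$ be the price and $\mu$ the posterior, and write $\mu(X)$ for the posterior mean of $X$. Put
$$P=\mu(D(y)),\qquad v=P(1-P),\qquad \xi=\mathbf 1_{\rm sale}-P.$$
Then $\xi$ has conditional mean zero and variance $v\ge c$. A superscript $+$ denotes the value at the next history, and $\Delta f=f^+-f$. Bayes' rule is
$$\mu^+(X)=\mu(X)+(\xi/v)\operatorname{Cov}(X,D(y)). \tag{2}$$
In particular $\mu^+\le(1+C\eta)\mu$.

Let $R(y)=D(y)+yD'(y)$ be the derivative of profit. With all curves evaluated at the current price, define
$$e=-\mu(R),\quad G=\operatorname{Cov}(R,D),\quad K=\operatorname{Cov}(R,D'),\quad Q=\operatorname{Cov}(R,(D-P)^2).$$
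Let $M$ be the $L^4$ norm of $D(y)-\tilde D(y)$, where $D,\tilde D$ are independent draws from $\mu$, and put $s=|G|+M^2$. Then
$$M\le2\eta,\qquad K=O(\eta^2),\qquad Q=O(\eta M^2),\qquad M^2\le s\le C\eta M. \tag{3}$$
Finally, let $\gamma=\delta^{1/2}$. For a bounded function $f$ of the history put
$$f^\sharp(h)=\sup_{h'}\gamma^{|h'|}|f(hh')|,$$
where $h'$ ranges over all finite continuations, including the empty one, and $|h'|$ is the length of $h'$.

The following two lemmas hold for every modulus. They are proved in the appendix.

**Lemma 1.** *At every history, and for either outcome,*

(i) $|\Delta y|+|e|\le Cs$, $\ M^+\le(1+C\eta)M$, *and* $s^+\le(1+C\eta)s$;

(ii) $\Delta P=O(s)$, $\ \Delta K=O(M)$, $\ \Delta Q=O(s^{3/2})$, *and* $\Delta G=\xi Q/v+K\Delta y+O(s^{3/2})$.

*Moreover,*

(iii) *for each $\zeta>0$ the expected number of dates with $M_t>\zeta$ is bounded uniformly over priors and strategies. In particular $M_t\to0$ almost surely.*

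The next lemma identifies a quantity $W$ that replaces McLennan's $p-p^*$. The function $\psi$ allows a rough part of demand to be treated separately.

**Lemma 2.** *Let $L,\psi,r$ be bounded functions of the history such that $L=2b/a+O(\eta)$, $r\ge s^{3/2}$, $r^+\le r/\gamma$, and*
$$\mu^+\big(R(y^+)-R(y)\big)=-L\Delta y+\Delta\psi+O(r),\qquad s\,\Delta L=O(r). \tag{4}$$
*Let $\alpha$ be the root near zero of $\alpha(L-\alpha K)=\delta K/((1-\delta)v)$, and put*
$$J=L-\alpha K,\qquad \kappa=\frac K{vJ},\qquad W=KG+LQ,\qquad f=e+\psi-\alpha(G+\alpha Q).$$
*Then*
$$\Delta y=\xi(G+\alpha Q)/(vJ)+\Delta f/J+O(r), \tag{5}$$
$$\Delta W=\kappa\xi W+K^2\Delta f/J+O(r), \tag{6}$$
$$f=\psi+O(\eta\psi^\sharp+r),\qquad f^\sharp\le C(\psi^\sharp+r). \tag{7}$$

**Theorem 1.** *Suppose that $\eta\le\eta_0$ and that $\omega$ satisfies (1). For each $\varepsilon>0$ there is a date $T$ such that*
$$\Pr\Big(\sup_{t\ge T}|y_t-y_T|>\varepsilon\Big)<\varepsilon$$
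*for every prior on $\mathcal D(\eta,\omega)$ and every optimal strategy. In particular $y_t$ has an almost sure limit $y_\infty$.*

*Proof.* Adding $\sqrt x$ to $\omega(x)$ enlarges the class and preserves (1), so assume $\omega(x)\ge\sqrt x$. Put $\Omega(x)=x\omega(x)$. Concavity gives $\Omega(ux)\le\max\{1,u^2\}\Omega(x)$, and (1) is equivalent to $\sum_t\Omega(1/t)<\infty$.

The function $R'$ has modulus $C\omega$, and $\mu^+(R'(y))-\mu(R'(y))=O(M)$. Lemma 2 therefore applies with $L=-\mu(R'(y))$, $\psi=0$ and $r=\Omega(s)$. It gives
$$W^+=(1+\kappa\xi)W+O(\Omega(s)). \tag{8}$$

It suffices to show that, uniformly over priors and optimal strategies,
$$\sup_t|y_t-y_0|\to0\ \text{ in probability as }M_0\to0. \tag{9}$$
Indeed, by Lemma 1(iii) the first date with $M_t\le\zeta$ has uniformly bounded expectation, and (9) can be applied from that date.

*Step 1: Local bounds.* Fix a small $k>0$. Starred constants may depend on $k$. Let $\beta\in(0,k)$ be small, depending on $k$ and $\omega$.

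For a price $u$, let $H(u)$ be the distance in $L^4(\mu)$ from $D(u)$ to the constants. Expanding $D(u)$ about $y$ gives
$$M\le2H(u)+C|y-u|,\qquad G=K(y-u)+O\big(H(u)+(y-u)^2\big).$$
Also $W=KG+O(M^2)$. Thus, if $K\ge k$ and $|y-u|\le C\beta$,
$$|y-u|\le C_*\big(|W|+H(u)\big),\qquad s\le C_*\big(|W|+H(u)^2\big). \tag{10}$$

For $t\ge1$ let $\bar y_t$ be the average of $y_0,\dots,y_{t-1}$, and put $u_t=y_t-\bar y_t$. Let $\tau$ be the first date at which one of the following holds:
$$K_t<k;\qquad H_t(y_0)>\beta^2;\qquad |y_t-y_0|>\beta;\qquad \sum_{1\le i<t}u_i^2/\sqrt i>1.$$
Assume $M_0\le\beta^2$. By Lemma 1(i), the quantities $M_t$, $W_t$ and $y_t-y_0$ are $O(\beta)$ for $t\le\tau$.

*Step 2: The errors are summable.* For $1\le t<\tau$,
$$\sum_{i<t}(y_i-\bar y_t)^2=\sum_{1\le i<t}\frac{i}{i+1}u_i^2\le\sqrt t,$$
so $t^{-1}\sum_{i<t}D(y_i)=D(\bar y_t)+O(t^{-1/2})$. Given $D$, the observed frequency of sales differs from $t^{-1}\sum_{i<t}D(y_i)$ by an average of bounded martingale differences, whose fourth moment is $O(t^{-2})$. Using this frequency as the constant in the definition of $H$ gives
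$$\mathbf E\big[H_t(\bar y_t)^4;\,t<\tau\big]\le Ct^{-2}. \tag{11}$$
Since $\Omega(x)\le(1+t^2x^2)\Omega(1/t)$, it follows that $\mathbf E[\Omega(H_t(\bar y_t)^2);\,t<\tau]\le C\Omega(1/t)$.

Next, $H_t(y_0)^4$ is at most $\mu_t((D(y_0)-P_0)^4)$, a martingale with initial value at most $M_0^4$. Hence $\sup_tH_t(y_0)\to0$ in probability as $M_0\to0$.

Put $\hat H_t=\min\{H_t(y_0),H_t(\bar y_t)\}$, with $\hat H_0=H_0(y_0)$. Dominated convergence now gives $\mathbf E\sum_{t<\tau}\Omega(\hat H_t^2)\to0$.

*Step 3: $W$ stays small.* Let $F$ be the even function with $F(0)=0$ and
$$F'(w)=1-B\int_0^w\frac{\omega(x)}x\,dx\qquad(w>0).$$
Before $\tau$ one has $\kappa\ge ck$ and $|\kappa\xi|\le\frac12$. Taylor's formula and the concavity of $\omega$ give
$$\mathbf E_tF\big((1+\kappa\xi)W\big)\le F(W)-cBk^2\,\Omega(|W|).$$
By (10), the error in (8) is at most $C_*(\Omega(|W_t|)+\Omega(\hat H_t^2))$, where $C_*$ does not depend on $\beta$.

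Choose $B$ large. Then use (1) to choose $\beta$ so small that $\frac12\le|F'|\le1$ away from zero on the range of $W_t$, $(1+\kappa\xi)W_t$ and $W_{t+1}$ for $t<\tau$. For these dates,
$$\mathbf E_tF(W_{t+1})\le F(W_t)-\Omega(|W_t|)+C_*\Omega(\hat H_t^2).$$
Summing, and using Step 2 and $W_0=O(M_0)$, gives
$$\mathbf E\big[|W_\tau|;\,\tau<\infty\big]+\mathbf E\sum_{t<\tau}\Omega(|W_t|)\to0. \tag{12}$$

*Step 4: The reasons for stopping.* The second stopping condition has vanishing probability by Step 2. If the third holds at $\tau$ and the first two do not, then (10) with $u=y_0$ gives $|W_\tau|\ge c_*\beta$. This has vanishing probability by (12).

For the fourth condition, (10) and (11) give
$$\mathbf E\sum_{n\le i<\tau}u_i^2/\sqrt i\le C_*\mathbf E\sum_{i<\tau}\Omega(|W_i|)+C_*n^{-1/2}.$$
Each of the finitely many earlier $u_i$ tends to zero with $M_0$, by Lemma 1(i). Since $n$ is arbitrary, this condition also has vanishing probability.

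Outside an event of vanishing probability, therefore, $H_t(y_0)\le\beta^2$ for all $t$, and either $\tau=\infty$ or $K_\tau<k$. In the first case the price stays within $\beta$ of $y_0$.

In the second case, the identity $K=y\operatorname{Var}(D')+\operatorname{Cov}(D,D')$ shows that $\operatorname{Var}_\tau R(y_0)\le Ck$. The martingale $X_t=\mu_t(R(y_0))$ satisfies $|X_\tau|\le|e_\tau|+C|y_\tau-y_0|\le Ck$. By Doob's inequality, $\sup_{t\ge\tau}|X_t|\le Ck^{1/3}$ except with probability $Ck^{1/3}$. Since $R'\le-b/a$ and $|e_t|\le C\eta(H_t(y_0)+|y_t-y_0|)$, one has at all dates
$$|y_t-y_0|\le C\big(|X_t|+H_t(y_0)\big).$$
As $k$ is arbitrary, (9) follows. ∎

Uniformity allows McLennan's calculation to be carried over to nearby priors. Consider two sellers who have the same prior and the same true curve, serve independent customers, and behave optimally. Let $y_\infty$ and $y'_\infty$ be their limit prices.

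**Proposition.** *Suppose that $\eta\le\eta_0$ and that $\omega$ satisfies (1). Let priors on $\mathcal D(\eta,\omega)$ converge weakly to a two-line prior with $p<p^*$. For any optimal strategies, the distribution of $(D,y_\infty,y'_\infty)$ converges weakly. In the limit the two prices are independent given $D$. Given $D_1$, both equal $a$. Given $D_2$, each equals $a$ with probability*
$$w=\frac{p(1-p^*)}{p^*(1-p)},$$
*and otherwise equals $a_2$.*

*Proof.* First consider the two-line problem, for which the stated distribution is McLennan's. With $l_t=p_tm_1+(1-p_t)m_2$,
$$-e_t=ad(p_t-p^*)-2l_t(y_t-a),\qquad |e_t|\le C\eta d\,|y_t-a|.$$
Thus $|y_t-a|$ lies between two constant multiples of $d|p_t-p^*|$. By (2), $|\Delta p_t|\le Cd^2|p_t-p^*|$, so $p_t$ never crosses $p^*$.

Since $M_t\to0$, the limit of $(p_t,y_t)$ is $(0,a_2)$ or $(p^*,a)$. The martingale property gives the latter probability $p/p^*$, and Bayes' rule gives the conditional probabilities. These are the same for all optimal strategies.

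Now take any subsequence along which both sellers' strategies converge at every history. The limit strategies are optimal for the two-line prior. For fixed $T$ there are finitely many histories, and their probabilities are jointly continuous in the curve and the prices. Hence the distribution of $(D,y_T,y'_T)$ converges. By Theorem 1, the error in replacing $y_T,y'_T$ by their limits vanishes uniformly as $T\to\infty$. Compactness of the set of strategies completes the proof. ∎

In particular, the probability that the two sellers end up more than $|a-a_2|/2$ apart tends to $2(1-p)w(1-w)>0$. The case $p>p^*$ is symmetric. The next result shows that (1) cannot be weakened.

**Theorem 2.** *Suppose that $\eta\le\eta_0$ and that $\omega$ violates (1). Fix a two-line prior and $\varepsilon>0$. There is a prior on $\mathcal D(\eta,\omega)$ that gives probability $1-p$ to $D_2$, gives probability $p$ to curves within $\varepsilon$ of $D_1$ in $C^2$, and has the following property. Under every optimal strategy, almost surely, the posterior converges to the point mass at the true curve and the price converges to that curve's optimal price.*

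*Proof.* The curves will carry ripples that disturb $W$ at date $t$ by an amount of order $\omega(1/t)/t$. It will be shown that these disturbances must be summable if learning is incomplete.

*Step 1: The prior.* Put $\Omega(x)=x\omega(x)$, now with the given $\omega$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one for $1\le|x|\le2$ and vanishes unless $\frac12<|x|<4$. Let $\lambda_j=\Lambda4^{-j}$, where $\Lambda d$ is a large constant chosen in Step 5. For $|\ell|\le\zeta$ put $z=\ell+d(y-a)$ and
$$\varphi(\ell,y)=c_0\sum_{j\ge j_0}\chi(2^jz)\,\lambda_j\Omega(\lambda_j)\sin(y/\lambda_j),\qquad D^\ell=D_1+\ell+\varphi=D_2+z+\varphi. \tag{13}$$
At most three terms are active at any point, and each has $2^{-j}\le2|z|$.

Take $j_0$ so large that $\lambda_j\le1$ and $2^jd\le1/\lambda_j$ for $j\ge j_0$. For $k\le3$, the $k$th derivative in $y$ of the $j$th term is then at most $Cc_0\lambda_j^{2-k}\omega(\lambda_j)$. The series therefore converges in $C^2$. Between $y$ and $y'$ the second derivative of a term changes by at most
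$$Cc_0\,\omega(\lambda_j)\min\{1,|y-y'|/\lambda_j\}\le Cc_0\,\omega(|y-y'|).$$
At most six terms contribute, so a small constant $c_0$ ensures that $(D^\ell)''$ has modulus $\omega$. The same bounds give $|\partial_y(y\varphi)|\le C\Omega(\Lambda z^2)$.

As $j_0\to\infty$, the ratio $\varphi/z$ and the first two derivatives of $\varphi$ in either variable tend uniformly to zero. Fix $\zeta$ small and $j_0$ large. Then each $D^\ell$ lies in $\mathcal D(\eta,\omega)$ and within $\varepsilon$ of $D_1$, and $|\varphi|\le|z|/2$.

The prior chooses $D_2$ with probability $1-p$. Otherwise it chooses $D^\ell$ with $\ell$ uniform on $[-\zeta,\zeta]$. Let $I$ be the indicator of the second case, and put $p_t=\mu_t(I)$.

*Step 2: The posterior.* Let $\nu_t$ be the posterior of $\ell$ given $I=1$, with mean $\bar\ell$ and variance $V$. Since $\partial_\ell D^\ell$ is near one and $\partial_\ell^2D^\ell$ is near zero, the log density of $\nu_t$ has second derivative in $[-Ct,-ct]$. Consequently, for $t\ge1$,
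$$\nu_t\big((\ell-\bar\ell)^4\big)\le Ct^{-2},\qquad \frac{d\nu_t}{d\ell}\le C\sqrt t,\qquad \frac ct\le V\le\frac Ct, \tag{14}$$
where the density bound and the lower bound on $V$ require $\sqrt t(\zeta-|\bar\ell|)\ge C$.

To see this, note that on either side of the mode the distance from the mode is stochastically dominated by a half-normal variable of scale $C/\sqrt t$. This gives the upper bounds on moments. If the mode is at least $t^{-1/2}$ from the endpoints, the density is comparable to its maximum on an interval of length $t^{-1/2}$. This gives the remaining bounds.

If $p_\infty\in\{0,1\}$ almost surely, (14) shows that the limit posterior is a point mass. It is the conditional distribution of $D$ given all observations, so it sits at the true curve. The assertion about prices then follows from $e_t\to0$.

Suppose instead that $0<p_\infty<1$ with positive probability. On this event $\bar\ell$ converges, and almost surely its limit is interior, because the endpoints have prior probability zero. Put
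$$\bar z=\bar\ell+d(y-a),\qquad x=|\bar z|+t^{-1/2}.$$
Since $M^4\ge p_t(1-p_t)\bar z^4/16$, Lemma 1(iii) gives $x\to0$ on this event.

Hence there is $k>0$ such that, for every $\beta>0$ and all large $t_0$, the conditions
$$k\le p_t\le1-k,\qquad|\bar\ell|\le\zeta-k,\qquad x\le\beta \tag{15}$$
hold for all $t\ge t_0$ with probability at least $k$. Let $\tau$ be the first date $t\ge t_0$ at which (15) fails. Starred constants may now depend on $k$ and on the construction, but not on $\beta$ or $t$. The number $\beta$ is taken small relative to them.

*Step 3: The recursion.* Put $H=\mu(Iz^4)^{1/4}$, and apply Lemma 2 with
$$L=2\big(p_tm_1+(1-p_t)m_2\big),\qquad\psi=\mu\big(I\,\partial_y(y\varphi)\big),\qquad r=C_*(s+H^2)^{3/2}.$$
Its hypotheses hold at every history. Indeed $M\le3H$, so Lemma 1(i) gives $H^+\le(1+C\eta)H$. Also $\Delta L=O(M)$, and by (2) the first expression in (4) equals
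$$-L^+\Delta y+\Delta\psi-(\xi/v)\operatorname{Cov}\big(I\,\partial_y(y\varphi),D\big)=-L\Delta y+\Delta\psi+O_*(Ms+MH^2).$$

Now let $t_0\le t<\tau$, and put $\Gamma=yd\,p_t(1-p_t)$. From (13),
$$D-D_2=I(z+O_*(z^4)),\qquad D'-D_2'=I(d+O_*(z^2)).$$
Together with (14), this gives
$$G=\Gamma\bar z+O_*(x^2),\qquad K=\Gamma d+O_*(x),\qquad Q=\Gamma V+O_*(\bar z^2+x^3). \tag{16}$$
Thus $K\ge c_*$ and $W=\Gamma^2d\,\bar z+O_*(x^2)=O_*(\beta)$. It follows that $|\bar z|+s+H^2\le C_*(|W|+1/t)$. Define
$$A_t=\Omega(\Lambda/t),\qquad\rho_t=|W_t|^{3/2}+t^{-3/2}.$$
Then $r+x^3\le C_*\rho_t$, $\ tA_t\to0$, and $A_{t+1}/A_t\to1$.

Let $q=1+C\eta$. After $i$ further periods the posterior is at most $q^i\mu$, and the price has moved by at most $Ciq^is$. By (14), $\nu_t(\Omega(\Lambda(\ell-\bar\ell)^2))\le CA_t$. The bound on $\partial_y(y\varphi)$ in Step 1 therefore bounds $|\psi|$ at that later history by
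$$q^i\big[Cp_tA_t+C_*(\bar z^2+i^2q^{2i}s^2)\big].$$
Since $\gamma q^3<1$, this and (7) give
$$\psi^\sharp+f^\sharp\le Cp_tA_t+C_*\rho_t,\qquad|f-\psi|\le C\eta\,p_tA_t+C_*\rho_t. \tag{17}$$
The constants multiplying $A_t$ here are unstarred, which will matter in Step 5.

Put $Z=W-K^2f/J$. One has $\Delta(K^2/J)=O(M)$ and $MA_t\le C_*x^3$. Hence (6) and (17) give
$$W^+=(1+\kappa\xi)W+O_*(A_t+\rho_t), \tag{18}$$
$$Z^+=Z+\kappa\xi W+O_*(\rho_t),\qquad Z=W+O_*(A_t+\rho_t). \tag{19}$$

*Step 4: A sum that must converge.* Since $\kappa\ge c_*$,
$$\mathbf E_t(1+\kappa\xi)^{1/2}\le1-c_*,\qquad\mathbf E_t(1+\kappa\xi)^{3/2}\ge1+c_*.$$
Put $\hat A_t=A_t+t^{-3/2}$. For small $\beta$ the term $|W|^{3/2}$ in (18) can be absorbed, giving
$$\mathbf E_t|W^+|^{1/2}\le(1-c_*)|W|^{1/2}+C_*\hat A_t^{1/2},\qquad \mathbf E_t|W^+|^{3/2}\ge(1+c_*)|W|^{3/2}-C_*\hat A_t^{3/2}.$$
Fix such a $\beta$ and a corresponding $t_0$. Iterate the first inequality, using $\hat A_{t+1}/\hat A_t\to1$. Sum the second, using the boundedness of $W$. The results are
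$$\sup_{t\ge t_0}\hat A_t^{-1/2}\,\mathbf E\big[|W_t|^{1/2};\,t<\tau\big]<\infty,\qquad\mathbf E\sum_{t_0\le t<\tau}\rho_t<\infty. \tag{20}$$

The next argument is a discrete form of the usual bound on the local time of a martingale. The process $\Phi_t=(Z_t^2+A_t^2)^{1/2}$ is bounded. By convexity,
$$\Theta_t=\mathbf E_t\big((Z_t+\kappa\xi W_t)^2+A_t^2\big)^{1/2}-\Phi_t\ge0.$$
By (19), $\mathbf E_t\Phi_{t+1}-\Phi_t\ge\Theta_t-C_*\rho_t-(A_t-A_{t+1})$. So (20) implies $\mathbf E\sum_{t_0\le t<\tau}\Theta_t<\infty$.

Fix $B>1$. If $A_t\ge t^{-3/2}$ and $A_t/B\le|W_t|\le BA_t$, then $Z_t/A_t$ is bounded, and Taylor's formula shows that $\Theta_t/A_t$ is bounded away from zero. Therefore, for every $B$,
$$\sum_{t\ge t_0:\ A_t\ge t^{-3/2}}A_t\Pr\big(t<\tau,\ A_t/B\le|W_t|\le BA_t\big)<\infty. \tag{21}$$

*Step 5: The ripples move $W$.* Let $\mathcal T=\{t\ge t_0:A_t\ge t^{-5/4}\}$. It will be shown that there are an integer $n$ and a number $\iota>0$ with the following property. For large $t\in\mathcal T$, if sales occur at dates $t,\dots,t+n-1$ and $\tau>t+n$, then
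$$\max_{0\le i\le n}|W_{t+i}|\ge\iota A_t. \tag{22}$$

Take $n$ to be a constant much larger than $\Lambda d$. If no $\iota$ works, there is a sequence of such runs of sales, with $t\to\infty$ in $\mathcal T$, on which the maximum in (22) is $o(A_t)$.

Along these runs $\rho=o(A_t)$. By (19), $Z$ varies by $o(A_t)$, and hence so does $K^2f/J=W-Z$. The factor $K^2/J$ is bounded away from zero and varies by $o(1)$, while $f/A_t$ is bounded. So $f$ varies by $o(A_t)$, and (17) gives
$$\max_{i\le n}|\psi_{t+i}-\psi_t|\le(C\eta+o(1))\,p_tA_t. \tag{23}$$

A contradictory lower bound comes from following the price. Since $G+\alpha Q=(W-JQ)/K$ and $\bar z=O_*(1/t)$, equations (5) and (16) show that each sale in the run gives
$$\Delta y=-\frac V{Pd}+o(1/t).$$
By (14), the prices $y_t,\dots,y_{t+n}$ span an interval $\mathcal I$ of length at least $cn/(dt)$, with gaps at most $C/(dt)$.

Evaluate $z$ at $y_t$, and put
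$$w_j=\nu_t(\chi(2^jz)),\qquad T(u)=\sum_{j\ge j_0}w_j\Omega(\lambda_j)\cos(u/\lambda_j).$$
Then
$$\psi_{t+i}=c_0\,p_ty_tT(y_{t+i})+O_*(t^{-3/2}),\qquad i\le n. \tag{24}$$
There are three sources of error in (24).

- Replacing $\mu_{t+i}$ by $\mu_t$ costs $O_*(t^{-1}t^{-1/2})$, by (2).
- In $\partial_y(y\varphi)$, the terms in which the sine is not differentiated are $O_*(|z|^3)$.
- Freezing the factor $y$ and the arguments of $\chi$ at date $t$ costs $O_*((|z|+t^{-1})/t)$.

The last two errors have mean $O_*(t^{-3/2})$ by (14).

Since $\lambda_j\le4\Lambda z^2$ for the active terms, (14) also gives
$$\sum_jw_j\Omega(\lambda_j)\le CA_t,\qquad|T'|\le\sum_jw_j\omega(\lambda_j)\le C\omega(\Lambda/t)=CtA_t/\Lambda.$$
Moreover $c/\sqrt t\le|z|\le C/\sqrt t$ with $\nu_t$-probability at least one half. This range is covered by a bounded number of the sets $\{1\le2^j|z|\le2\}$. So some index $m$ has $w_m\ge c$ and $c\Lambda/t\le\lambda_m\le C\Lambda/t$, and hence $w_m\Omega(\lambda_m)\ge cA_t$.

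Every other frequency in $T$ differs from $1/\lambda_m$ by at least $3/(4\lambda_m)$. Integrating term by term therefore gives
$$\frac1{|\mathcal I|}\int_{\mathcal I}\big(T(u)-T(y_t)\big)\cos(u/\lambda_m)\,du\ \ge\ \tfrac12w_m\Omega(\lambda_m)-CA_t\frac{\lambda_m}{|\mathcal I|}.$$
Passing from $\mathcal I$ to the actual prices by the bound on $T'$ yields
$$\max_{i\le n}|T(y_{t+i})-T(y_t)|\ge\Big(c-\frac{C\Lambda d}n-\frac C{\Lambda d}\Big)A_t.$$
The constants $c,C$ do not depend on $\Lambda$, $d$ or $n$. Choose $\Lambda d$, and then $n$, so that the bracket is at least $c/2$. By (24), the left side of (23) is then at least $(c-o(1))p_tA_t$, for a new constant $c$. This contradicts (23) when $\eta_0$ is small, and proves (22).

*Step 6: Conclusion.* On $\mathcal T$ one has $\hat A_t\le2A_t$. By (20) and $\Pr(\tau=\infty)\ge k$, there is $B_0$ such that
$$\Pr(t<\tau,\ |W_t|\le B_0A_t)\ge k/2\qquad\text{for all }t\in\mathcal T.$$
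A run of $n$ sales has conditional probability at least $c^n$, and $\Pr(t<\tau\le t+n)\to0$.

For large $t\in\mathcal T$, therefore, there is a probability bounded away from zero that $|W_t|\le B_0A_t$, that $n$ sales follow, and that $\tau>t+n$. On this event (22) holds, and (18) bounds every $|W_{t+i}|$, $i\le n$, by a fixed multiple of $A_t$. For a suitable $B$, the terms of (21) with dates $t,\dots,t+n$ thus sum to at least a fixed positive multiple of $A_t$.

Since (1) fails, $\sum_tA_t=\infty$, and the dates outside $\mathcal T$ contribute a finite amount. This contradicts (21). Hence $p_\infty\in\{0,1\}$ almost surely. ∎

The results together say that, for $\eta\le\eta_0$, McLennan's long-run distribution is stable under all small changes of the prior on $\mathcal D(\eta,\omega)$ if and only if (1) holds. Whether the same criterion applies to widely separated curves is not settled here.

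## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) and (ii). Every curve satisfies $yD(y)=ab-(b/a)(y-a)^2+O(\eta)$. Comparison with charging $a$ forever shows that every optimal price satisfies $|y-a|\le C\sqrt\eta$. Such prices are interior, and $R=O(\sqrt\eta)$ on this range.

Let $U_D(h)$ be the strategy's expected discounted profit from history $h$ when the curve is $D$. Vary the price at $h$, holding fixed the prices assigned to all later histories. The first order condition is
$$e=\delta\,\mu\big(D'(y)[U_D(hS)-U_D(hN)]\big). \tag{A.1}$$

Let $g$ be the larger of the two values of $|\Delta y|$. Any price $i$ periods later differs from $y$ by at most $C\gamma^{-i}g^\sharp$. Since $\delta<\gamma$, (A.1) gives $|e|\le C\sqrt\eta\,g^\sharp$, and so also $|e^+|\le C\sqrt\eta\,g^\sharp$. By (2),
$$-\Delta e=\xi G/v+\mu^+\big(R(y^+)-R(y)\big). \tag{A.2}$$
As $R'\le-b/a$, it follows that $g\le C|G|+C\sqrt\eta\,g^\sharp$. Since $(g^\sharp)^\sharp=g^\sharp$, applying $\sharp$ and absorbing the last term gives
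$$g^\sharp\le CG^\sharp\le C\eta M^\sharp. \tag{A.3}$$

Updating first the belief and then the price gives $M^+\le(1+C\eta)M+C\eta g$. By (A.3),
$$M^\sharp\le\max\{M,\ \gamma(1+C\eta)M^\sharp\}.$$
For small $\eta$ this forces $M^\sharp=M$. Hence $g\le C\eta M$ and $M^+\le(1+C\eta)M$.

For bounded $X_1,X_2$, equation (2) implies
$$\begin{aligned}\operatorname{Cov}^+(X_1,X_2)={}&\operatorname{Cov}(X_1,X_2)+\frac\xi v\,\mu\big[(X_1-\mu X_1)(X_2-\mu X_2)(D-P)\big]\\&-\frac{\xi^2}{v^2}\operatorname{Cov}(X_1,D)\operatorname{Cov}(X_2,D).\end{aligned}$$
At the old price, therefore, the observation changes $G$ by $\xi Q/v+O(M^3)$ and changes $K$ by $O(M)$. It changes $P$ by $O(M^2)$, $\mu(R)$ by $O(M)$, and the posterior by a factor $1+O(|D-P|)$. Hence it changes $Q$ by $O(M^3)$.

Now hold $\mu^+$ fixed and move the price from $y$ to $y^+$. Along the way the derivatives of $P$ and $K$ are bounded, the derivative of $Q$ is $O(M)$, and the derivative of $G$ is
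$$\operatorname{Cov}^+(R',D)+\operatorname{Cov}^+(R,D')=K+O(M).$$
Combining the two changes gives
$$\begin{gathered}\Delta P=O(M^2+g),\qquad\Delta K=O(M),\qquad\Delta Q=O(M^3+Mg),\\ \Delta G=\xi Q/v+K\Delta y+O(M^3+Mg).\end{gathered}\tag{A.4}$$

In particular $s^+\le(1+C\eta)s+C\eta g$, while (A.3) gives $g^\sharp\le Cs^\sharp$. The argument used for $M$ shows that $s^\sharp=s$. Thus $g^\sharp\le Cs$, which completes (i) and turns (A.4) into (ii).

(iii) If $M>\zeta$, then $\operatorname{Var}D(y)\ge\zeta^4$, because $M^4\le8\eta^2\operatorname{Var}D(y)$. Take a finite grid in $Y$, depending on $\zeta$, so fine that some grid point $u$ then has $\operatorname{Cov}(D(u),D(y))\ge\zeta^4/2$. By (2), the next increment of the martingale $\mu_t(D(u))$ has conditional variance at least $\zeta^8$. Each of these finitely many martingales has expected quadratic variation at most one, and the result follows. ∎

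*Proof of Lemma 2.* The root $\alpha$ is a smooth function of $(K,L,v)$, with bounded derivatives on the relevant range. Also $G,Q=O(s)$. Lemma 1 and (4) therefore give
$$\Delta[\alpha(G+\alpha Q)]=\alpha(\xi Q/v+K\Delta y)+O(r),\qquad\Delta W=K(\xi Q/v+K\Delta y)+O(r).$$
By (A.2) and (4), $\Delta(e+\psi)=L\Delta y-\xi G/v+O(r)$. Subtracting the first identity from this gives (5). Substituting (5) in the second, and using $JQ+K(G+\alpha Q)=W$, gives (6).

To prove (7), return to (A.1). Let $y_{(i)}$ be the price $i$ periods after $h$, and let $q=1+C\eta$. By Lemma 1, $|y_{(i)}-y|\le Ciq^is$. For each outcome $E\in\{S,N\}$, Taylor's formula gives
$$U_D(hE)=\frac{yD(y)}{1-\delta}+R(y)\sum_{i\ge1}\delta^{i-1}\,\mathbf E[y_{(i)}-y\mid D,hE]+O(s^2).$$

At a history $i$ periods after $h$, the probability of a sale under $D$ differs from the seller's probability by at most $|D(y)-P|+Ciq^is$. By coupling, the two distributions of $y_{(i)}$ differ in total variation by at most $i$ times this amount. Removing the conditioning on $D$ thus changes the sum by $O(s|D(y)-P|+s^2)$, which has $\mu$-mean $O(s^{3/2})$.

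The sum itself is $O(s)$, and $\mu(D'R)=K-e\,\mu(D')=K+O(s)$. Hence
$$e=\delta K\sum_{i\ge1}\delta^{i-1}\big(\mathbf E[y_{(i)}\mid hS]-\mathbf E[y_{(i)}\mid hN]\big)+O(r).$$

Apply (5) to each price change. The two values of the first $\xi$ differ by one, and every later $\xi$ has conditional mean zero. Also $r^\sharp=r$. The difference of expectations above is therefore
$$\frac{G+\alpha Q}{vJ}+O\big(\gamma^{-i}(f^\sharp+r)\big).$$
By the definition of $\alpha$, this gives $e=\alpha(G+\alpha Q)+O(\eta f^\sharp+r)$, that is, $|f-\psi|\le C\eta f^\sharp+Cr$. Applying $\sharp$ and absorbing the term in $f^\sharp$ yields $f^\sharp\le C(\psi^\sharp+r)$, and (7) follows. ∎
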